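# An integral test for consistent drift estimation in nonlinear equations with multiplicative stochastic volatility and leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation
$$dX_t=\theta a(X_t)\,dt+\sigma_1(X_t)\sigma_2(Y_t)\,dW_t,$$
where $Y$ is a one-dimensional diffusion whose noise has correlation $\rho\in(-1,1)$ with $W$. We assume smooth nondegenerate volatility coefficients, infinite integrated variance, and a mild condition at the endpoints of the state space of $Y$. For $L>0$, we prove that $\theta$ is consistently estimable for every nonzero $a$ of linear growth and every positive $L$-Lipschitz $\sigma_1$ if and only if an explicit integral converges. The same test governs a class of positive price models. For the Heston volatility under the Feller condition, it reads $|\rho|L\gamma<\kappa$, where $\kappa$ is the mean-reversion speed and $\gamma$ is the volatility of the variance.

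## 1 Introduction

This paper concerns the estimation of $\theta$ in the system
$$dX_t=\theta a(X_t)\,dt+\sigma_1(X_t)\sigma_2(Y_t)\,dW_t,\qquad dY_t=\alpha(Y_t)\,dt+\beta(Y_t)\,dB_t, \tag{1}$$
from continuous observation of $X$ and $Y$ on $[0,T]$, as $T\to\infty$. The Wiener processes $W$ and $B$ have correlation $\rho$, called leverage in finance.

Bel Hadj Khlifa, Mishura, Ralchenko and Zili [4] showed that the standard estimator is strongly consistent if
$$I_\infty=\int_0^\infty\frac{a^2(X_t)}{\sigma_1^2(X_t)\sigma_2^2(Y_t)}\,dt=\infty\quad\text{a.s.};\tag{2}$$
see also [5]. They expressed (2) through the coefficients in the linear case $a(x)=\sigma_1(x)=x$. There $X$ cancels, the one-dimensional tests of [12] apply, and $\rho$ plays no role. For constant $\sigma_2$, Mishura [13] proved, under mild regularity and nondegeneracy assumptions, that the estimator is *always* strongly consistent, without ergodicity. We determine when this property survives stochastic volatility.

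Put
$$m(y)=\frac1{\beta^2(y)}\exp\Big\{2\int_{y_0}^y\frac{\alpha(v)}{\beta^2(v)}\,dv\Big\},\qquad F(y)=\int_{y_0}^y\frac{\sigma_2(v)}{\beta(v)}\,dv .$$
Our test, at an endpoint $e$ of the state space of $Y$, is
$$\int_{\text{near }e}\sigma_2^2(y)\,e^{2|\rho|L|F(y)|}\,m(y)\,dy<\infty. \tag{3}$$
Let $L>0$, and assume (A1)–(A3) below. If (3) holds at each endpoint where $\sigma_2$ is unbounded, the estimator is strongly consistent for every nonzero $a$ of linear growth and every positive $L$-Lipschitz $\sigma_1$. Otherwise, there is such a pair for which no estimator is consistent (Theorem 3). The same test applies to price models with $\sigma_1(x)=x\varphi(\ln x)$, where $\varphi$ is positive, bounded and $L$-Lipschitz.

For ergodic $Y$ and $\rho=0$, the test requires only a finite stationary second moment of $\sigma_2(Y)$. Leverage turns this into an exponential moment. It yields a sharp threshold for the Heston volatility, and it fails for every $\rho\neq0$ for the exponential Ornstein–Uhlenbeck volatility.

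The necessity concerns the whole Lipschitz class, not each of its members. Our counterexample on $\mathbb R$ has a bounded positive $\sigma_1$ with infimum zero. Proposition 2 shows that, when the second moment is finite, a bounded counterexample must have this form.

Condition (2) concerns a perpetual integral of a two-dimensional diffusion that is in general not reversible. Tests for such integrals are known for one-dimensional diffusions [12] and Lévy processes [10]. Recurrence criteria for skew products of independent symmetric processes are given in [7, 14], and the case $\rho=0$ of our Theorem 2 parallels results on Cartesian products in infinite ergodic theory [1]. To our knowledge, no criterion of this kind was available for correlated noises.

The densities $e^{\pm2\rho LF}m$ correspond to the volatility drifts $\alpha\pm\rho L\beta\sigma_2$. This tilt is familiar from the study of the martingale property of prices [16, 2, 6, 3]. Here it also decides whether the drift can be estimated.

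Sufficiency rests on a time reversal of Lyons–Zheng type [11], a pathwise form of Siegmund duality [15], and the argument of Jeulin's lemma [9]. For necessity, we construct wells that $X$ can leave only through an atypical stretch of noise. This noise drives the volatility so high that the following observations carry almost no information.

Section 2 contains the recurrence results. In Section 3, we prove the consistency criterion and give examples. Two auxiliary lemmas are proved in Section 4.

## 2 Recurrence results for the equation without drift

### 2.1 Assumptions and change of variables

Let $J=(l,r)$, and let $X_0=x_0$ and $Y_0=y_0\in J$ be nonrandom. We assume throughout:

- **(A1)** $|\rho|<1$, $\alpha$ is locally Lipschitz on $J$, and $\beta,\sigma_2\in C^2(J)$ are positive.
- **(A2)** $Y$ never leaves $J$, and $\int_0^\infty\sigma_2^2(Y_t)\,dt=\infty$ a.s.

Every recurrent $Y$ satisfies (A2). We consider two state spaces for $X$, indexed by $\chi$.

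- If $\chi=0$, then $X\in\mathbb R$, $\varphi=\sigma_1$, and $z=x$.
- If $\chi=1$, then $X>0$, $\sigma_1(x)=x\varphi(\ln x)$ with $\varphi$ bounded, and $z=\ln x$.

In both cases, $\varphi$ is positive and $L$-Lipschitz on $\mathbb R$. We write $\lambda=|\rho|L$ and $\bar\rho=\sqrt{1-\rho^2}$.

In this section, $\theta=0$. Take $\int_0^t\sigma_2^2(Y_s)\,ds$ as the new time. Let $Z$ be the process $X$ (or $\ln X$) in this time, and let $U$ be $F(Y)$. Keeping the letters $t,W,B$, we have
$$dZ_t=\varphi(Z_t)\,dW_t-\frac\chi2\varphi^2(Z_t)\,dt,\qquad dU_t=c(U_t)\,dt+dB_t, \tag{4}$$
where $W$ and $B$ still have correlation $\rho$. The function $c$, given by $c\circ F=\alpha/(\beta\sigma_2)+F''/(2F'^2)$, is locally Lipschitz.

The process $U$ starts at $0$ and never leaves $F(J)=(l',r')$. Its speed measure $\pi(du)=\exp\{2\int_0^uc\}\,du$ is, up to a constant factor, the image of $\sigma_2^2m\,dy$. Thus (3) says that
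$$\pi_\lambda(du)=e^{2\lambda|u|}\pi(du)$$
is finite near the corresponding endpoint.

The bracket $\langle Z\rangle$ tends to infinity. In the time $\langle Z\rangle$, the process $Z$ is a Wiener process with drift $-\chi/2$. We denote by $\Lambda_t^z$ the occupation density of $Z$ with respect to $d\langle Z\rangle$.

Declare some of the two endpoints *marked*. An interval $D$ is *admissible* if it is obtained from $(l',r')$ by removing an open neighbourhood of each marked endpoint.

### 2.2 Recurrence in terms of the integral test

Here we assume that $\pi_\lambda$ is finite near every marked endpoint.

Let $P_z$ be the law of $Z$ started at $z$. Let $\hat P_z$ be the corresponding law with drift $+\frac\chi2\varphi^2$, and put $\mu(dz)=\varphi^{-2}(z)\,dz$. The process $Z$ is symmetric with respect to $e^{-\chi z}\mu(dz)$, and $\hat P$ is the Doob transform of $P$ by the martingale $e^{\chi Z}$. Hence
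$$\text{under }\int\mu(dz)P_z,\quad (Z_{T-t})_{t\le T}\ \text{ has the law }\int\mu(dz)\hat P_z. \tag{5}$$

Fix a compact interval $K$ and points $u_-<0<u_+$ of $(l',r')$. Call an initial law for (4) *regular* if it is concentrated on $K\times[u_-,u_+]$ and its first marginal is at most $C_0\mu$ for some $C_0$. For an admissible $D\supset[u_-,u_+]$ with endpoints $v_\pm$, put
$$q(D)=\frac{\pi_\lambda((v_+,r'))}{\pi_\lambda((u_+,r'))}+\frac{\pi_\lambda((l',v_-))}{\pi_\lambda((l',u_-))},$$
omitting the term of an unmarked endpoint. Then $q(D)\to0$ as $D\uparrow(l',r')$.

If $\chi=0$, let $\zeta$ be an independent exponential time of rate $\delta>0$. If $\chi=1$, let $\delta=0$ and $\zeta=\infty$. Put
$$R_\delta=\sup\{\hat E_{z'}\Lambda^z_\zeta:\ z\in K,\ z'\in\mathbb R\}<\infty .$$

**Lemma 1.** *For a regular initial law, every $p>1$, and every probability density $\psi$,*
$$E\int_0^\zeta\psi(Z_t)\mathbf 1_{\{U_t\notin D\}}\,d\langle Z\rangle_t\le C R_\delta\,q(D)^{1/p},$$
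*where $C$ does not depend on $\psi$, $\delta$ or $D$.*

*Proof.* Fix $T$ and put $\hat Z_t=Z_{T-t}$ and $G(z)=\int_0^z\varphi^{-1}(s)\,ds$. Take a Borel version of $\varphi'$ with $|\varphi'|\le L$. By the Itô–Tanaka formula,
$$W_t=G(Z_t)-G(Z_0)+\frac12\int_0^t(\varphi'+\chi\varphi)(Z_s)\,ds.$$
Similarly, when $\hat Z$ has the law $\hat P_z$, the functional
$$\hat W_t=G(\hat Z_t)-G(\hat Z_0)+\frac12\int_0^t(\varphi'-\chi\varphi)(\hat Z_s)\,ds$$
is a Wiener process. Comparing the two formulas, we get
$$W_{T-t}-W_T=\hat W_t-\int_0^t\varphi'(\hat Z_s)\,ds.$$

Write $B=\rho W+\bar\rho W'$ with $W'$ independent of $Z$, and put $\hat B_t=\rho\hat W_t+\bar\rho(W'_{T-t}-W'_T)$. This is a Wiener process whenever $\hat Z$ has one of the laws $\hat P_z$. The path $\hat U_t=U_{T-t}$ satisfies
$$\hat U_t=U_T-\int_0^t\big(c(\hat U_s)+\rho\varphi'(\hat Z_s)\big)\,ds+\hat B_t .$$

Suppose that $r'$ is marked. Define $V$ pathwise, up to its exit from $(l',r')$, by
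$$V_t=v_+-\int_0^t\big(c(V_s)+\lambda\big)\,ds+\hat B_t .$$
Since $\rho\varphi'\le\lambda$, the comparison theorem for ordinary differential equations gives $\hat U\ge V$ on $\{U_T>v_+\}$. No adaptedness is needed for this. On that event, $V$ cannot exit through $r'$ by time $T$. As $\hat U_T=U_0\le u_+$, it must hit $u_+$ by time $T$.

On $(u_+,r')$, the scale measure of $V$ is $\pi_\lambda$. Therefore the probability that $V$ ever hits $u_+$ is at most the first term of $q(D)$. The endpoint $l'$ is treated symmetrically. Let $\mathcal B$ be the event that one of these hittings ever occurs. Then $\hat P_z(\mathcal B)\le q(D)$ for all $z$.

Apply (5), multiply by $e^{-\delta T}$, and integrate in $T$. The expectation in the lemma is at most
$$C_0\int\psi(z)\,\hat E_z[\mathbf 1_{\mathcal B}N]\,dz,\qquad N=\int_0^\infty e^{-\delta T}\mathbf 1_K(\hat Z_T)\,dT .$$
We have $\hat E_zN\le\mu(K)R_\delta$ for all $z$. The Markov property then gives $\hat E_zN^k\le k!\,(\mu(K)R_\delta)^k$, and Hölder's inequality completes the proof. ∎

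**Theorem 1.** *Let $L\ge0$, and let (3) hold at every marked endpoint. Let $f\ge0$ be locally bounded and Borel. Assume that $\int_{\mathbb R}f>0$ if $\chi=0$, and that $\int_{-\infty}^0f=\infty$ if $\chi=1$. Then, almost surely, there is an admissible $D$ such that*
$$\Gamma_D=\int_0^\infty f(Z_t)\mathbf 1_D(U_t)\,d\langle Z\rangle_t=\infty .$$

*Proof.* The law of $Z_1$ is absolutely continuous. Hence the law of $(Z_1,U_1)$ is a countable mixture of regular laws, with varying $K$, $u_\pm$ and $C_0$. We may therefore assume that the initial law is regular.

We choose rates $\delta_n$ and densities $\psi_n$ such that, with $R_n=R_{\delta_n}$ and some $\eta_n\to0$,
$$\psi_n\le\eta_nR_nf,\qquad \limsup_{n\to\infty}\ \sup_{z:\,\psi_n(z)>0}P(\Lambda^z_{\zeta_n}\le xR_n)\le x\quad(x>0). \tag{6}$$

If $\chi=1$, take $\psi_n$ proportional to $f\mathbf 1_{[-n,\min K]}$. Here $R_n=2$, and $\Lambda^z_\infty$ is exponential with mean $2$ for $z\le\min K$. This gives (6).

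If $\chi=0$, enlarge $K$ so that $\int_Kf>0$. Take $\psi_n$ proportional to $f\mathbf 1_K$ and $\delta_n\to0$. Since $Z$ is recurrent, $R_n\to\infty$ and
$$p_n=\inf_{z,z'\in K}P_z(Z\text{ hits }z'\text{ before }\zeta_n)\to1 .$$
The kernel $r_n(z,z')=E_z\Lambda^{z'}_{\zeta_n}$ is symmetric. Thus, for $z,z'\in K$,
$$r_n(z,z)\ge r_n(z',z)=r_n(z,z')\ge p_nr_n(z',z'),$$
so $r_n(z,z)\ge p_nR_n$. Under $P_z$, the variable $\Lambda^z_{\zeta_n}$ is exponential. The probability in (6) is therefore at most $1-p_n+x/p_n$, as required.

Now put
$$S_n=R_n^{-1}\int_0^{\zeta_n}\psi_n(Z_t)\,d\langle Z\rangle_t=R_n^{-1}\int\psi_n(z)\Lambda^z_{\zeta_n}\,dz .$$
If $S_n\le2x$, the set $\{z:\Lambda^z_{\zeta_n}\le4xR_n\}$ has $\psi_n$-measure at least $1/2$. Hence $\limsup_nP(S_n\le2x)\le8x$.

The part of $S_n$ coming from $\{U_t\in D\}$ is at most $\eta_n\Gamma_D$. By Lemma 1, the remaining part has expectation at most $Cq(D)^{1/2}$. Consequently,
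$$P(\Gamma_D<\infty)\le8x+Cq(D)^{1/2}/x .$$
Let $D\uparrow(l',r')$ and then $x\to0$. ∎

### 2.3 Transience when the test fails

Let $L>0$, and suppose that (3) fails at a marked endpoint. Replacing $(U,B,\rho)$ by $(-U,-B,-\rho)$ if necessary, we take this endpoint to be $r'$. If $l'$ is unmarked, we also assume that $\pi$ is finite near $l'$. These assumptions are in force in Proposition 1 and Lemma 2. Put $\iota=1$ if $\rho>0$, and $\iota=-1$ otherwise.

We say that $\varphi$ has an *$\varepsilon$-well* at $w$ if
$$\varphi(z)=L\max\{\varepsilon,|z-w|\},\qquad|z-w|\le1 .$$
Fix a starting point $Z_0$ with $|Z_0-w|\ge1$, and a bounded open interval $O$ containing $Z_0$ and $[w-1,w+1]$. Fix also the values of $\varphi$ on $\bar O$ outside the well. Let $\tau$ be the exit time of $Z$ from $O$, let $T_w$ be its hitting time of $w$, and put $\Xi=\iota(Z-w)$.

The case $\chi=1$ reduces to $\chi=0$ as follows. Write $W=\rho B+\bar\rho B'$, and add the drift $-\varphi(Z)/(2\bar\rho)$ to $B'$. For an event $\mathcal A$ determined by $(Z,U)$ up to time $\tau$, Girsanov's theorem and the Cauchy–Schwarz inequality give
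$$P^{\chi=1}(\mathcal A)\le P^{\chi=1}(\langle Z\rangle_\tau>M)+e^{M/(8\bar\rho^2)}P^{\chi=0}(\mathcal A)^{1/2}. \tag{7}$$
The first term on the right does not depend on $\varphi$ and vanishes as $M\to\infty$.

**Proposition 1.** *For every $d\in(0,1]$ and every admissible $D$,*
$$\lim_{\varepsilon\to0}P\big(\Xi_t\ge d\text{ and }U_t\in D\text{ for some }t\in[T_w,\tau]\big)=0 .$$

*Proof.* By (7), we may take $\chi=0$. An *attempt* starts whenever $\Xi$ completes an upcrossing of $[\varepsilon,2\varepsilon]$ before $\tau$. It *succeeds* if $\Xi$ then reaches $d$ before $\varepsilon$. By the upcrossing inequality, the expected number of attempts is at most $|O|/\varepsilon$. Each succeeds with conditional probability at most $2\varepsilon/d$.

Every $t\in[T_w,\tau]$ with $\Xi_t\ge d$ is preceded by a success, with no visit of $\Xi$ to $\varepsilon$ in between. We distinguish visits long after that success from visits soon after it.

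*Step 1: late visits.* Fix $\eta\in(0,d)$. Choose $t_0$ so that, starting from $\Xi=d$, the process reaches $\Xi=\eta$ or leaves $O$ within time $t_0$ with probability at least $1-\eta$. This choice does not depend on $\varepsilon<\eta$. From $\eta$, the process $\Xi$ reaches $d$ before $\varepsilon$ with probability at most $\eta/d$. Thus a visit more than $t_0$ after its success occurs with probability at most
$$\frac{2|O|}d\Big(\eta+\frac\eta d\Big). \tag{8}$$

*Step 2: early visits.* Call an attempt *bad* if it succeeds and $U$ meets $D$ within time $t_0$ after the success. Consider an attempt starting from $U=v$, and count time from its start. During the attempt, $\Xi$ coincides with
$$\Xi'_t=2\varepsilon\exp\{\iota LW_t-L^2t/2\}.$$
Let $Q$ have density process $\Xi'_t/(2\varepsilon)$. Under $Q$,
$$dU_t=(c(U_t)+\lambda)\,dt+dB^Q_t,\qquad\frac1L\ln\frac{\Xi'_t}{2\varepsilon}=\frac{Lt}2+|\rho|B^Q_t+\bar\rho B''_t,$$
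with independent Wiener processes $B^Q$ and $B''$. Let $\tau_N$ be the time at which the last expression reaches $N=L^{-1}\ln(d/2\varepsilon)$.

Let $H(v)$ be the $P$-probability that $U$, started at $v$, meets $D$ during $[0,t_0]$. Let $\bar H(v)$ be the same probability under $Q$. By Girsanov's theorem, $H\le e^{\lambda^2t_0/2}\bar H^{1/2}$. Hence the attempt is bad with probability at most
$$\frac{2\varepsilon}dE^Q_vH(U_{\tau_N})\le\frac{2\varepsilon}d\,e^{\lambda^2t_0/2}\,Q_v\big(U\text{ meets }D\text{ during }[\tau_N,\tau_N+t_0]\big)^{1/2}. \tag{9}$$

Apply Lemma 5 with $E_k=\{U\text{ meets }D\text{ during }[k,k+t_0+1]\}$, and then Lemma 4(ii). The last probability in (9) tends to zero as $\varepsilon\to0$. If $l'$ is marked, the convergence is uniform in $v$, so the expected number of bad attempts tends to zero. If $l'$ is unmarked, the same holds for attempts starting from $v\ge v_1$, for any fixed $v_1$.

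*Step 3: attempts starting near an unmarked $l'$.* The occupation formula gives $E\tau\le|O|\int_O\varphi^{-2}\le C/\varepsilon$.

The process $G(Z)$ is a Wiener process with a drift bounded by $L/2$. Each attempt requires it to cross an interval of length $L^{-1}\ln2$. Therefore the number of attempts starting in $[k,k+1]$ has a second moment bounded uniformly in $k$ and $\varepsilon$.

Put $\omega(v_1)=\sup_kP(\min_{[k,k+1]}U<v_1)$, and let $M\ge1$. By the Cauchy–Schwarz inequality, the probability that some attempt starting from $U<v_1$ succeeds is at most
$$P(\tau>M/\varepsilon)+\frac{2\varepsilon}d\cdot\frac{CM}\varepsilon\,\omega(v_1)^{1/2}\le\frac CM+C'M\omega(v_1)^{1/2}.$$
By Lemma 4(i), $\omega(v_1)\to0$ as $v_1\to l'$.

It remains to let $\varepsilon\to0$, $v_1\to l'$, $M\to\infty$ and $\eta\to0$, in this order. ∎

For $\chi=0$, a shift and a reflection of $Z$ allow us to assume that $Z_0=0$ and $\iota=-1$. Let $T_n$ be the hitting time of $2n$, and let $\tau_n$ be the exit time from $O_n=(-n^3,\,2n+2-2^{-n})$.

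**Lemma 2.** *Let $\chi=0$, and let $D_n$ be admissible intervals. There is a bounded positive $L$-Lipschitz function $\varphi$, constant on $(-\infty,1]$, such that almost surely, for all large $n$,*
$$t\in[T_n,T_{n+1}],\ Z_t\le2n-1\quad\Longrightarrow\quad t<\tau_n,\ U_t\notin D_n .$$

*Proof.* Let $\varphi=L$ on $(-\infty,1]$, and place an $\varepsilon_n$-well at each point $2n$, $n\ge1$, with $\varepsilon_n\le2^{-n}$. On $O_n$, the function $\varphi$ depends only on $\varepsilon_1,\dots,\varepsilon_n$. Choose $\varepsilon_n$ successively so that the event of Proposition 1, with $O=O_n$, $w=2n$, $d=1$ and $D=D_n$, has probability at most $2^{-n}$.

The process leaves $O_n$ on the left with probability at most $(2n+2)/n^3$. After leaving on the right, it reaches $2n-1$ before $2n+2$ with probability at most $2^{-n}$. The Borel–Cantelli lemma gives the claim. ∎

**Theorem 2.** *Assume (A1) and (A2), and let $\theta=0$, $\chi=0$ and $L>0$.*

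1. *If (3) holds at both endpoints, then for every positive $L$-Lipschitz $\sigma_1$, the process $(X,Y)$ almost surely returns to some compact subset of $\mathbb R\times J$ at arbitrarily large times.*
2. *Otherwise, there is a bounded positive $L$-Lipschitz $\sigma_1$ for which $(X,Y)$ almost surely leaves every such compact set forever.*

*Proof.* Mark both endpoints. For the first part, apply Theorem 1 with $f=\mathbf 1_{[0,1]}$. For the second, apply Lemma 2 with compact intervals $D_n\uparrow(l',r')$. ∎

## 3 Drift parameter estimation

### 3.1 General results

Let $\mathcal C_\chi(L)$ be the class of pairs $(a,\sigma_1)$ in which $\sigma_1$ is as in Section 2.1 and $a$ is a Borel function satisfying the following conditions.

- For $\chi=0$: $|a(x)|\le C(1+|x|)$, and $a$ does not vanish almost everywhere.
- For $\chi=1$: $|a(x)|\le Cx$, and
$$\int_0^1\frac{x\,a^2(x)}{\sigma_1^4(x)}\,dx=\infty. \tag{10}$$

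In each case, the last condition is necessary and sufficient for (2) when $\sigma_2$ is constant; see [12]. The linear model of [4] belongs to $\mathcal C_1(0)$.

Put $g_t=a(X_t)/(\sigma_1(X_t)\sigma_2(Y_t))$ and $I_T=\int_0^Tg_t^2\,dt$. The estimator of [4] is
$$\hat\theta_T=\frac1{I_T}\int_0^T\frac{a(X_t)}{\sigma_1^2(X_t)\sigma_2^2(Y_t)}\,dX_t=\theta+\frac1{I_T}\int_0^Tg_t\,dW_t .$$

For $\theta=0$, system (1) has a unique strong solution. Write $W=\rho B+\bar\rho B'$. Girsanov's theorem, applied to $B'$ up to exit times from compact sets, gives a weak solution, unique in law, for every $\theta$. The growth conditions exclude explosion. The laws $\mathbb P_\theta$ of $(X,Y)$ satisfy
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big|_{\mathcal F_T}=\exp\Big\{\frac\theta{\bar\rho}\int_0^Tg_t\,dB'_t-\frac{\theta^2}{2\bar\rho^2}I_T\Big\}. \tag{11}$$
The maximizer of (11) is $\hat\theta_T-\rho I_T^{-1}\int_0^Tg_t\,dB_t$. All consistency statements below hold for it as well.

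The following dichotomy is standard; its first part is [4, Theorem 5] combined with (11).

**Lemma 3.** *If $\mathbb P_0(I_\infty=\infty)=1$, then $\hat\theta_T$ is strongly consistent for every $\theta$. Otherwise, no estimator is consistent, even in probability, at two distinct values of $\theta$.*

*Proof.* Stopped when $I_T$ reaches $n$, the density (11) is uniformly integrable and has a positive limit. Hence the restrictions of all the $\mathbb P_\theta$ to $\{I_\infty<\infty\}$ are equivalent. If this event is null, apply the strong law of large numbers for martingales. If it is not, an estimator consistent at two values would converge on it, along a subsequence, almost surely to both. ∎

For necessity, we use one more assumption.

- **(A3)** At each endpoint of $J$, either $\sigma_2\to\infty$, or $\sigma_2$ is bounded and $\sigma_2^2m$ is integrable near that endpoint.

It holds, for example, if $Y$ is ergodic and $\sigma_2$ is monotone near each endpoint.

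**Theorem 3.** *Assume (A1) and (A2), and let $\chi\in\{0,1\}$.*

1. *Let $L\ge0$, and let (3) hold at every endpoint near which $\sigma_2$ is unbounded. Then $\hat\theta_T$ is strongly consistent for every $(a,\sigma_1)\in\mathcal C_\chi(L)$ and every $\theta$.*
2. *Let $L>0$, assume (A3), and let (3) fail at an endpoint near which $\sigma_2$ is unbounded. Then there is $(a,\sigma_1)\in\mathcal C_\chi(L)$ for which no estimator is consistent at two distinct values of $\theta$. If $\chi=0$, a single bounded $\sigma_1$ has this property for every bounded $a$ with compact support.*

*Proof.* By Lemma 3, it suffices to study $I_\infty$ for $\theta=0$. Mark the endpoints near which $\sigma_2$ is unbounded. In the variables (4),
$$I_\infty=\int_0^\infty f(Z_t)h(U_t)\,d\langle Z\rangle_t,\qquad f(z)=\frac{a^2(x)}{\sigma_1^2(x)\varphi^2(z)},\qquad h\circ F=\sigma_2^{-4}. \tag{12}$$

*Part 1.* Condition (10) means that $\int_{-\infty}^0f=\infty$. The function $h$ is bounded away from zero on every admissible interval. Thus $I_\infty=\infty$ a.s. by Theorem 1.

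*Part 2.* By (A3), the assumptions of Section 2.3 hold, and $h\to0$ at the marked endpoints. Choose admissible intervals $D_n$ such that $h\le2^{-n}$ outside $D_n$.

*The case $\chi=0$.* Take $\varphi$ from Lemma 2. Let $a$ be bounded with compact support, so that $f$ has the same properties. For large $n$, the interval $[T_n,T_{n+1}]$ contributes at most $C2^{-n}\langle Z\rangle_{\tau_n}$ to (12). Since $E\langle Z\rangle_{\tau_n}\le n^3(2n+2)$, we get $I_\infty<\infty$ a.s.

*The case $\chi=1$.* After a shift, $Z_0=0$. Place $\varepsilon_n$-wells at $w_n=-10n^2$, and let $\varphi=L$ elsewhere. For numbers $d_n\le1/2$ to be chosen, put
$$O_n=(w_n-2-n,\,n),\qquad A_n=\{z:d_n\le\iota(z-w_n)\le2d_n\},\qquad f=\sum_nd_n^{-1}\mathbf 1_{A_n}.$$
Define $a\ge0$ from $f$ by (12). Then $a(x)\le4L^2x$ and $\int_{-\infty}^0f=\infty$, so $(a,\sigma_1)\in\mathcal C_1(L)$.

Suppose that the first $n-1$ wells are fixed. Let $\tau_n$ now be the exit time from this $O_n$, and put
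$$\Delta_n=d_n^{-1}\int_0^{T_{w_n}\wedge\tau_n}\mathbf 1_{A_n}(Z_t)h(U_t)\,d\langle Z\rangle_t .$$
We claim that $\Delta_n\to0$ in probability as $d_n\to0$, uniformly in $\varepsilon_n\le d_n^2$.

If $\iota=-1$, then $\Delta_n=0$. Let $\iota=1$, and omit the index $n$. By (7), we may remove the drift of $Z$. Fix a small $\eta$, take $d<\eta/2$, and let $S$ be the first time at which $\Xi=Z-w$ equals $\eta$. The law of $U_S$ does not depend on $d$ or $\varepsilon$.

Outside an event of probability at most $\eta+\varepsilon/d$, we have
$$\Xi_{S+t}=\eta e^{-Lx_t},\qquad x_t=Lt/2-(W_{S+t}-W_S),$$
until $\Xi$ reaches $\varepsilon$, and afterwards $\Xi$ reaches $0$ before $d$. The time between the first and last visits of $\eta e^{-Lx_t}$ to $[d,2d]$ has a law that does not depend on $d$. Choose $t_0$ exceeding it with probability at least $1-\eta$. Outside these exceptional events,
$$\Delta\le4L^2d\,t_0\max_{t\in[\tau_N,\tau_N+t_0]}h(U_{S+t}),$$
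where $\tau_N$ is the time at which $x$ reaches $N=L^{-1}\ln(\eta/2d)$.

The function $h$ can be unbounded only near an unmarked $l'$. By Lemma 4(i), the maxima of $h(U_{S+t})$ over $[k,k+t_0+1]$ are bounded in probability, uniformly in $k$. By Lemma 5, the displayed maximum is bounded in probability as $d\to0$. Since $\eta$ is arbitrary, the claim follows.

Choose $d_n$ so that $P(\Delta_n>2^{-n})\le2^{-n}$ for all $\varepsilon_n\le d_n^2$. Then choose such an $\varepsilon_n$ for which the event of Proposition 1, with data $O_n,w_n,d_n,D_n$, has probability at most $2^{-n}$. Since $e^Z$ is a martingale, $Z$ visits $A_n$ after $\tau_n$ with probability at most $2e^{-n}$.

By the Borel–Cantelli lemma, for all large $n$ the set $A_n$ contributes at most
$$2^{-n}+2^{-n}d_n^{-1}\int_{A_n}\Lambda^z_\infty\,dz$$
to (12). These bounds are a.s. summable because $E\Lambda_\infty^z\le2$. Each of the remaining sets contributes a finite amount, since $Z\to-\infty$. Hence $I_\infty<\infty$ a.s. ∎

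The next statement shows why the construction on $\mathbb R$ needs deep wells.

**Proposition 2.** *Assume (A1), (A2) and $\int_J\sigma_2^2m\,dy<\infty$. Let $(a,\sigma_1)\in\mathcal C_0(L)$ with $0<\inf\sigma_1\le\sup\sigma_1<\infty$. Then $\hat\theta_T$ is strongly consistent, whatever the value of $|\rho|L$.*

*Proof.* Take $\theta=0$. The process $U$ is positive recurrent. Let $S_j$ be its successive returns to $0$ via a fixed second point, so that $ES_1<\infty$. The Markov chain $M_j=Z_{S_j}$ has centred increments $\Delta$ with $E_z\Delta^2\ge c_1>0$. By the de la Vallée Poussin and Burkholder–Davis–Gundy theorems, $\Delta^2$ is uniformly integrable over the starting points $z$.

The function $\sqrt{|1+t|}-1-t/2$ is at most $-t^2/15$ for $|t|\le1/2$, and at most $2t^2$ otherwise. Hence, for some $R$,
$$E_z\sqrt{|z+\Delta|}\le\sqr{|z|}\qquad(|z|>R).$$
Thus $\sqrt{|M_j|}$, stopped when $M_j$ enters $[-R,R]$, is a convergent supermartingale. On the other hand, the moment bounds give $P_z(\pm\Delta>c_2)\ge c_2$ for some $c_2>0$, so $|M_j|$ cannot converge. Therefore $(Z,U)$ visits $[-R,R]\times\{0\}$ at arbitrarily large times.

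From that set, $Z$ reaches a fixed density point of $\{f>0\}$ within time $1/2$ with probability bounded below. Consequently, (12) gains a fixed positive amount within unit time, with probability bounded below. The conditional Borel–Cantelli lemma and Lemma 3 complete the proof. ∎

### 3.2 Examples

Fix $L>0$ and $\chi\in\{0,1\}$. We say that $\hat\theta_T$ is *always consistent* if it is strongly consistent on all of $\mathcal C_\chi(L)$. The following models satisfy (A1)–(A3), with $|\rho|<1$ and positive constants $\kappa,b,\gamma$.

**Example 1 (Cox–Ingersoll–Ross model).** *Let*
$$dY_t=\kappa(b-Y_t)\,dt+\gamma\sqrt{Y_t}\,dB_t,\qquad2\kappa b\ge\gamma^2,$$
*and $\sigma_2(y)=y^k$, $k>0$. For $k<1/2$, the estimator is always consistent. In the Heston case $k=1/2$, it is always consistent if and only if $|\rho|L\gamma<\kappa$. For $k>1/2$, it is always consistent if and only if $\rho=0$.*

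Indeed, $m(y)$ is proportional to $y^{\nu-1}e^{-2\kappa y/\gamma^2}$, where $\nu=2\kappa b/\gamma^2$. At infinity, $F(y)\sim y^{k+1/2}/(\gamma(k+1/2))$.

We also obtain a criterion for each individual drift. Let $k=1/2$, $\nu>1$, $\chi=1$, $|\rho|L\gamma<\kappa$ and $|a(x)|\le Cx$. Then *a consistent estimator exists if and only if (10) holds.* For $\sigma_1(x)=x$, this condition is $\int_0^1a^2(x)x^{-3}\,dx=\infty$, for every $|\rho|<1$.

Only necessity remains to be checked. Suppose that (10) fails. Since $Z\to-\infty$, we may replace $f$ by the integrable function $f\mathbf 1_{(-\infty,0)}$. As before, we may assume a regular initial law. Mark only the left endpoint, and put $D_j=F([2^{-j},\infty))$. For large $j$, we have $q(D_j)\le C2^{-j(\nu+1)}$, while $h\le4^{j+1}$ on $D_{j+1}$. Lemma 1 with $1<p<(\nu+1)/2$ bounds the expectation of (12) by
$$C+C\sum_j4^j2^{-j(\nu+1)/p}<\infty.$$

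**Example 2 (Ornstein–Uhlenbeck model).** *Let $dY_t=-\kappa Y_t\,dt+\gamma\,dB_t$ and $\sigma_2(y)=e^y$. The estimator is always consistent if and only if $\rho=0$.*

Here $m$ is Gaussian, whereas $F(y)\sim e^y/\gamma$ at $+\infty$.

**Example 3 (3/2 model).** *Let $dY_t=\kappa Y_t(b-Y_t)\,dt+\gamma Y_t^{3/2}\,dB_t$ and $\sigma_2(y)=\sqrt y$. The estimator is always consistent if and only if $|\rho|L\gamma<\kappa+\gamma^2/2$.*

At infinity, the integrand in (3) is of order $y^{-2-2\kappa/\gamma^2+2|\rho|L/\gamma}$.

**Example 4 (Geometric Brownian motion).** *Let $dY_t=bY_t\,dt+\gamma Y_t\,dB_t$ with $2b\ge\gamma^2$, and $\sigma_2(y)=\sqrt y$. There is no $\rho$ for which the estimator is always consistent.*

In this case, $\sigma_2^2m$ is proportional to $y^{2b/\gamma^2-1}$, which is not integrable at infinity.

## 4 Appendix

Let $\bar U$ solve $d\bar U_t=(c(\bar U_t)+\lambda)\,dt+dB_t$. By Girsanov's theorem, it never leaves $(l',r')$. Its speed measure is $e^{2\lambda u}\pi(du)$.

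**Lemma 4.** *Fix $t>0$.*

(i) *If $\pi$ is finite near $l'$, then for every $v_1$,*
$$\lim_{v'\downarrow l'}\ \sup_{v\ge v_1}\ \sup_{s\ge0}P_v\Big(\min_{[s,s+t]}U<v'\Big)=0,$$
*and the same holds for $\bar U$.*

(ii) *Under the assumptions of Section 2.3, for every admissible $D$,*
$$\lim_{n\to\infty}\ \sup_{j\ge0}\ \frac1n\sum_{k=j}^{j+n-1}P_v\big(\bar U\text{ meets }D\text{ during }[k,k+t]\big)=0 .$$
*The convergence is uniform in $v$ if $l'$ is marked, and uniform in $v\ge v_1$ otherwise.*

*Proof.* (i) Solutions are monotone in the starting point, and $\bar U\ge U$. It therefore suffices to consider $U$ started at $v_1$. Monotonicity and symmetry with respect to $\pi$ give
$$\pi((l',v_1))\,P_{v_1}(U_s<v'')\le\int\pi(dv)P_v(U_s<v'')\le\pi((l',v'')).$$
The probability in question is thus at most
$$\frac{\pi((l',v''))}{\pi((l',v_1))}+P_{v''}\Big(\min_{[0,t]}U<v'\Big).$$
Let $v'\downarrow l'$ and then $v''\downarrow l'$.

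(ii) First let $D$ be a compact interval with nonempty interior. The speed measure of $\bar U$ is infinite. By the spectral representation [8, §4.11], its continuous symmetric transition density satisfies $p_s(v,v)\downarrow0$ and $p_s(v,v')^2\le p_s(v,v)p_s(v',v')$. Dini's theorem gives $\sup_{v\in D}P_v(\bar U_s\in D)\to0$.

From any point of $D$, the expected time spent in $D$ during the next unit of time is bounded below. By the strong Markov property, the sum in (ii) is at most
$$C\,E_v\int_j^{j+n+t+1}\mathbf 1_D(\bar U_s)\,ds\le C\sup_{v'\in D}\int_0^{n+t+1}P_{v'}(\bar U_s\in D)\,ds=o(n).$$
If $l'$ is unmarked, split $D$ into $(l',v')$ and a compact interval, and apply (i) to the first part. ∎

**Lemma 5.** *Let $B$ and $B'$ be independent Wiener processes, let $|\varrho|<1$ and $L>0$, and put*
$$x_t=Lt/2+\varrho B_t+\sqrt{1-\varrho^2}\,B'_t .$$
*Let $\tau_N$ be the time at which $x$ reaches $N$. Let the events $E_k$, jointly with $B$, be independent of $B'$. For $M\ge1$, let $\mathcal W$ be the set of integers within $M\sqrt N$ of $2N/L$. Then, for $N\ge N_0(M,L)$,*
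$$P(E_{\lfloor\tau_N\rfloor})\le\frac C{M^2}+CM\Big(\frac1{|\mathcal W|}\sum_{k\in\mathcal W}P(E_k)\Big)^{1/2},$$
*where $C$ depends only on $L$ and $\varrho$.*

*Proof.* The time $\tau_N$ has mean $2N/L$ and variance $8N/L^3$. Hence $P(\lfloor\tau_N\rfloor\notin\mathcal W)\le C/M^2$.

If $\lfloor\tau_N\rfloor=k$, then $|x_k-N|\le\xi_k$, where $\xi_k=\max_{t\in[k,k+1]}|x_t-x_k|$. The variable $B'_k$ is independent of $(B,\xi_k,\mathbf 1_{E_k})$, and its density is at most $(2\pi k)^{-1/2}$. Consequently,
$$P(\lfloor\tau_N\rfloor=k,\ E_k)\le Ck^{-1/2}E[\xi_k\mathbf 1_{E_k}]\le Ck^{-1/2}P(E_k)^{1/2}.$$
For large $N$, we have $k\ge N/L$ on $\mathcal W$ and $|\mathcal W|\le3M\sqrt N$. Summing over $k\in\mathcal W$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

## References

1. Aaronson, J., Lin, M., Weiss, B.: Mixing properties of Markov operators and ergodic transformations, and ergodicity of Cartesian products. *Israel J. Math.* **33**, 198–224 (1979)
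2. Andersen, L., Piterbarg, V.: Moment explosions in stochastic volatility models. *Finance Stoch.* **11**, 29–50 (2007)
3. Bayraktar, E., Xing, H.: Necessary and sufficient conditions for the martingale property of stochastic exponentials driven by multi-dimensional diffusions. arXiv:2611.07083 (2026)
4. Bel Hadj Khlifa, M., Mishura, Yu., Ralchenko, K., Zili, M.: Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility. *Mod. Stoch. Theory Appl.* **3**, 269–285 (2016)
5. Bel Hadj Khlifa, M., Mishura, Yu., Ralchenko, K., Shevchenko, G., Zili, M.: Stochastic differential equations with generalized stochastic volatility and statistical estimators. *Theory Probab. Math. Statist.* **96**, 1–13 (2018)
6. Bernard, C., Cui, Z., McLeish, D.: On the martingale property in stochastic volatility models based on time-homogeneous diffusions. *Math. Finance* **27**, 194–223 (2017)
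7. Fukushima, M., Oshima, Y.: On the skew product of symmetric diffusion processes. *Forum Math.* **1**, 103–142 (1989)
8. Itô, K., McKean, H.P.: *Diffusion Processes and Their Sample Paths*. Springer (1965)
9. Jeulin, T.: *Semi-martingales et grossissement d'une filtration*. Lecture Notes in Math. 833, Springer (1980)
10. Kolb, M., Savov, M.: A characterization of the finiteness of perpetual integrals of Lévy processes. *Bernoulli* **26**, 1453–1472 (2020)
11. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271 (1988)
12. Mijatović, A., Urusov, M.: Convergence of integral functionals of one-dimensional diffusions. *Electron. Commun. Probab.* **17**, no. 61 (2012)
13. Mishura, Yu.: Standard maximum likelihood drift parameter estimator in the homogeneous diffusion model is always strongly consistent. *Statist. Probab. Lett.* **86**, 24–29 (2014)
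14. Ôkura, H.: Recurrence criteria for skew products of symmetric Markov processes. *Forum Math.* **1**, 331–357 (1989)
15. Siegmund, D.: The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4**, 914–924 (1976)
16. Sin, C.A.: Complications with stochastic volatility models. *Adv. Appl. Probab.* **30**, 256–268 (1998)
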